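# THE SIZE OF THE NON-STUDENTIZED ANDERSON-RUBIN TEST: A THRESHOLD NEAR $n/\log n$ INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz (2018) proposed a non-Studentized Anderson-Rubin test and bounded the error in its rejection probability by a quantity of order $q^2/n^{1/2}$, where $q$ is the number of instruments and $n$ is the sample size. This paper finds how far that bound can be improved. We keep his assumptions of random sampling, sub-Gaussian moment functions, and an inverse covariance matrix with bounded elements. We take $q\le n$, $n$ large, and a nominal level of at most 0.10. The worst-case error has exact order $q/n$ once $q$ exceeds a power of $\log n$. Worst-case over-rejection is much smaller. It is $1/n$, up to logarithmic factors, if $\log n\le q\le cn/(\log n\log\log n)$ for a constant $c>0$, even with discrete data. An example shows that this range is nearly the largest possible: worst-case over-rejection is $n^{-1/2+o(1)}$ as soon as $q$ grows faster than $n/\log n$.

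Key Words: Many instruments, size distortion, lower bounds, lattice distributions

JEL Listing: C12, C21, C26

## 1. INTRODUCTION

Horowitz (2018) tests hypotheses in instrumental variables (IV) models by using the squared length of the vector of sample moments. The critical value comes from a normal distribution with the sample covariance matrix. The test requires no matrix inversion and is unaffected by weak instruments. Horowitz gives a finite-sample bound on the error in the rejection probability (ERP) and reports that it has order $q^2/n^{1/2}$. The bound leaves open whether either exponent is right, and it does not distinguish over-rejection from under-rejection.

This paper gives upper and lower bounds for the same test under the same assumptions. For $q\le n$, large $n$, and a nominal level of at most 0.10, the findings are:

1. The largest absolute ERP has exact order $q/n$ if $q$ exceeds a power of $\log n$.

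2. The largest over-rejection is $1/n$, up to logarithmic factors, if $\log n\le q\le cn/(\log n\log\log n)$. No smoothness of the distribution of the data is needed.

3. The largest over-rejection is at least $cn^{-1/2}e^{-Cn/q}$, and it is at most $n^{-1/2}$ up to logarithmic factors. Thus its exponent changes from $-1$ to $-1/2$ near $q=n/\log n$.

Two effects produce these results. First, sampling error inflates the Frobenius norm of the estimated covariance matrix, as is familiar from Bai and Saranadasa (1996). This raises the critical value. Second, if one principal component dominates and has a lattice distribution, the rejection probability oscillates with amplitude $n^{-1/2}$, like the coverage of a binomial confidence interval (Brown, Cai, and DasGupta 2002). The other components add noise of relative size $q^{-1/2}$, which smooths the oscillation. Adding instruments makes this noise smaller, and near $q=n/\log n$ the oscillation returns.

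Three lines of research are related to ours. The first treats a fixed population. Errors of order $1/n$ for two-sided tests are classical under Cramér's condition (Hall 1992). Bentkus and Götze (1997) and Götze and Zaitsev (2014) obtain this rate for quadratic forms without that condition. Liu et al. (2026) find optimal rates for degenerate U-statistics with third moments. The constants in these results depend on the population.

The second line lets the dimension grow. Fang and Koike (2024) justify bootstrap critical values for isotropic sub-Gaussian data when $q=o(n)$, with a bound that contains $n^{-1/8}+(q/n)^{1/6}$. Zhilova (2026) gives sharp bounds over all ellipsoids, which decrease as $n^{-1/2}$. The closest result is Theorem 2.1 of Naumov, Samsonov, Spokoiny, and Ulyanov (2026). Under our assumptions and for $q\ge5$, it implies an error of $O(q/n)$ for the infeasible test that uses the true covariance matrix, and those authors give matching lower bounds. With one dominant eigenvalue, as in our examples, their bound is $q^{3/4}/n$. We treat the feasible test, whose critical value is random and depends on the same data as the statistic. We also work at an upper quantile instead of uniformly over all quantiles. This is what yields the sign of the error, the rate $1/n$, and the threshold.

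The third line constructs other tests for many instruments. Examples are Mikusheva and Sun (2022) and Lim, Wang, and Zhang (2024). Our lower bounds concern Horowitz's test and do not apply to those tests.

Section 2 describes the test and assumptions. Section 3 states the results. Section 4 treats quantile models and composite hypotheses, and Section 5 concludes. The proofs are in the appendix, which is Section 6.

## 2. THE MODEL, TEST, AND ASSUMPTIONS

### 2.1 *The Model and Test*

The model is

(2.1) $\quad Y=g(X,\theta)+U;\quad E(U\mid Z)=0,$

where $Z$ is a $q\times1$ vector of instruments. To test $H_0:\theta=\theta_0$, define $\xi_i=Z_i[Y_i-g(X_i,\theta_0)]$, let $\bar\xi$ be the sample mean of these vectors, and set

(2.2) $\quad T_n=n\|\bar\xi\|^2,\qquad \hat\Sigma=n^{-1}\sum_{i=1}^n\xi_i\xi_i'-\bar\xi\bar\xi'.$

Let $\hat c$ be the $1-\alpha$ quantile of the squared length of a $N(0,\hat\Sigma)$ vector. The test rejects if $T_n>\hat c$. Its rejection probability is $RP=P(T_n>\hat c)$, where both $T_n$ and $\hat c$ are random.

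### 2.2 *Assumptions*

Let $\Sigma$ be the covariance matrix of $\xi$, and let $K$ be a constant.

<u>Assumption 1</u>: $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, and $E\xi=0$.

<u>Assumption 2</u>: $\Sigma$ is nonsingular, and each diagonal element of $\Sigma^{-1}$ is at most $K$.

<u>Assumption 3</u>: Each component $\xi_{(j)}$ of $\xi$ satisfies $E\exp(\xi_{(j)}^2/K)\le2$.

Apart from the values of the constants, Assumptions 2 and 3 are equivalent to Horowitz's Assumptions 2 and 3(ii) at $\theta_0$. His Assumption 3(i) bounds the third moments of the components of $\Sigma^{-1/2}\xi$. Our upper bounds do not use it, and our examples satisfy it.

Define

$$ERP^{\max}(n,q)=\sup|RP-\alpha|,\qquad ERP^{+}(n,q)=\sup(RP-\alpha).$$

The suprema are over all distributions that satisfy (2.1), $H_0$, and Assumptions 1-3.

Throughout, $L=\log n$, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c$, $C$, and $n_0$ depend only on $\alpha$ and $K$. Their values may change from one occurrence to the next.

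## 3. MAIN RESULTS

The first theorem approximates $RP$ for each population. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\Sigma$, and let $\gamma_0,\gamma_1,\dots$ be independent $N(0,1)$ variables. Define

$$\kappa=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|_F}\in[1,q^{1/2}],\qquad \Delta=\frac{E\|\xi\|^4-\|\Sigma\|_F^2}{n},\qquad Q=\sum_{k=1}^q\lambda_k(\gamma_k^2-1).$$

Let $RP^*$ be the probability that $Q$ exceeds the $1-\alpha$ quantile of $Q+(2\Delta)^{1/2}\gamma_0$.

<u>Theorem 3.1</u>: Let Assumptions 1-3 hold, $0<\alpha\le0.1$, $1\le q\le n$, and $n\ge n_0$. Then:

(i) $c(\kappa^2-1)/n\le\alpha-RP^*\le C\kappa^2/n$.

(ii) $|RP-RP^*|\le L^C(\kappa/n)^{1/2}$.

(iii) If $q\le cn/(L\log L)$ or $\kappa\ge L^C$, then

(3.1) $\quad |RP-RP^*|\le L^C\left(\kappa^{3/2}/n+n^{-q/(q+2)}\right)$. ∎

In particular, the test is strictly conservative whenever $\kappa$ exceeds a power of $\log n$. This sign agrees with Table 1 of Horowitz (2018), where the rejection frequencies at the 0.05 level are between 0.010 and 0.035 for $n=100$ and $q=10$.

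The second theorem provides the examples. Let $e$ be the $q\times1$ vector of ones, and let

(3.2) $\quad Z=Be+\varsigma G,\qquad G\sim N(0,I-ee'/q),\qquad P(U=1)=P(U=-1)=1/2,$

where $B$, $G$, and $U$ are independent and $\varsigma$ is a constant. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and let $z=\Phi^{-1}(1-\alpha/2)$.

<u>Theorem 3.2</u>: Let $0<\alpha\le0.1$ and $n\ge n_0$.

(i) Let $\varsigma=1$ and $B\sim\text{Bernoulli}(p)$. If $n/L\le q\le n$, there is a $p\in[1-3n^{-1/2},\,1-n^{-1/2}]$ such that

(3.3) $\quad RP\ge\alpha+\dfrac{\phi(z)}{\pi n^{1/2}}\exp\left(-\dfrac{\pi^2n}{z^2q}\right)-CL^2n^{-3/4}.$

If $q=1$, there is a $p$ in the same interval such that $RP\ge\alpha+cn^{-1/2}$.

(ii) Let $B\sim N(0,1)$, and let $\varsigma>0$ be a small enough constant that depends only on $\alpha$. Then $RP\ge\alpha+c/n$ for every $q$. ∎

In these designs $\Sigma$ has one eigenvalue equal to $qEB^2$, and its other eigenvalues equal $\varsigma^2$. The components of $\xi$ and $\Sigma^{-1/2}\xi$ are uniformly sub-Gaussian. Therefore, the designs satisfy Assumptions 1-3 with a constant $K_\alpha\ge3$ that depends only on $\alpha$.

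<u>Theorem 3.3</u>: Let $0<\alpha\le0.1$, $K\ge K_\alpha$, $1\le q\le n$, and $n\ge n_0$.

(i) If $q\ge L^C$, then $cq/n\le ERP^{\max}(n,q)\le Cq/n$.

(ii) For every $q\le n$,

$$c\left(n^{-1}+n^{-1/2}e^{-Cn/q}\right)\le ERP^+(n,q)\le L^Cn^{-1/2}.$$

(iii) If $q\le cn/(L\log L)$, then $ERP^+(n,q)\le L^Cn^{-q/(q+2)}$. If also $q\ge L$, then $ERP^+(n,q)\le L^C/n$. ∎

Thus $n^{-1/2}$ is the right rate of over-rejection, up to logarithmic factors, at both $q=1$ and $q=n$. At $q=n^a$ with any fixed $0<a<1$, the right rate is $1/n$.

## 4. QUANTILE MODELS AND COMPOSITE HYPOTHESES

In a quantile IV model at quantile $a_Q$, the test uses $\xi=Z\{I[Y\le g(X,\theta_0)]-a_Q\}$. Theorem 3.1 and the upper bounds of Theorem 3.3 use only Assumptions 1-3, so they apply without change. The lower bounds apply to the median model. If its error is continuous and independent of $Z$, the term in braces is a fair sign divided by two, and the test is invariant to scale. The two-point variable in (3.2) therefore arises even when $Y$ is continuous.

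Horowitz tests composite hypotheses and parametric specifications by rejecting only if $T_n>\hat c$ at every admissible parameter value. Such a rejection implies rejection at the true value. The upper bounds on $ERP^+$ therefore hold for those tests whenever Assumptions 1-3 hold at the true value.

## 5. CONCLUSIONS

Under the conditions of Theorem 3.3, the order $q^2/n^{1/2}$ can be improved to $q/n$ and no further once $q$ exceeds a power of $\log n$. Over-rejection has a threshold, which we have located at $q=n/\log n$ to within a factor of order $\log\log n$. We have not determined whether that factor is necessary, nor the exact order of the error for fixed $q\ge2$. Unlike Horowitz's constants, ours are not explicit, so the upper bounds give rates and not numerical guarantees.

## 6. APPENDIX: PROOFS OF THEOREMS

### 6.1 *Preliminaries*

A quantity is *negligible* if it is $O(n^{-k})$ for every fixed $k$, uniformly over the distributions considered. An event is negligible if its probability is. For non-random $a>0$, write $W=\tilde O(a)$ if $\|W\|_p:=(E|W|^p)^{1/p}\le(pL)^Ca$ for all $p\ge2$. This notation respects sums and products. Markov's inequality with $p=L^2$ shows that $|W|\le L^Ca$ outside a negligible event.

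<u>Lemma 6.1</u>: (i) Let $v_1,\dots,v_m$ ($m\le n$) be independent vectors with mean zero, common covariance matrix $\Omega/m$, and $\|v_i\|=\tilde O(a)$. Then

$$\Big\|\sum_iv_i\Big\|=\tilde O[(\operatorname{tr}\Omega)^{1/2}+a],\qquad\sum_{i\ne j}v_i'v_j=\tilde O(\|\Omega\|_F+a^2).$$

(ii) If $W$ is real, $EW=0$, and $E[W^2I(|tW|>1)]\le EW^2/6<\infty$, then $|Ee^{itW}|\le\exp(-t^2EW^2/6)$.

<u>Proof</u>: (i) Theorem 4.1 of Pinelis (1994) implies that martingale differences $d_i$ in a Hilbert space satisfy

$$\Big\|\sum d_i\Big\|_p\le Cp\Big\{\Big\|\Big(\sum E_{i-1}\|d_i\|^2\Big)^{1/2}\Big\|_p+\big\|\max\|d_i\|\big\|_p\Big\}.$$

The maximum of $n$ variables that are $\tilde O(a)$ is $\tilde O(a)$, as is seen by taking $p\ge L$. This gives the first claim.

For the second, take $d_i=2v_i'\sum_{j<i}v_j$. The first claim applied to $\Omega^{1/2}v_j$ gives $\sum E_{i-1}d_i^2=\tilde O(\|\Omega\|_F^2+\|\Omega\|a^2)$. Applied conditionally on $v_i$, it gives $d_i=\tilde O(\|\Omega\|^{1/2}a+a^2)$. Now use $\|\Omega\|^{1/2}a\le\|\Omega\|_F+a^2$.

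(ii) The hypothesis implies $t^2EW^2\le6/5$. Since $|e^{iu}-1-iu+u^2/2|\le\min(|u|^3/6,u^2)$, we have $|Ee^{itW}|\le1-t^2EW^2(1/2-1/6-1/6)$. Q.E.D.

For a positive semidefinite matrix $A$ with eigenvalues $a_k$ and for $v\ge0$, let $\sigma^2=\|A\|_F^2+v>0$ and

$$Q_{A,v}=\sum a_k(\gamma_k^2-1)+(2v)^{1/2}\gamma_0,\qquad M_{A,v}(w)=e^{vw^2}\prod e^{-a_kw}(1-2a_kw)^{-1/2}.$$

Let $F_{A,v}(y)=P(Q_{A,v}>y)$. Let $f_{A,v}$ be the density of $Q_{A,v}$ and $d(A,v)$ its $1-\alpha$ quantile. For a function $\Psi$ on the ray $w=re^{i\pi/3}$, define

$$\mathcal J_y[\Psi]=\frac1\pi\int_0^\infty\operatorname{Im}[\Psi(w)e^{-wy}]\frac{dr}r.$$

<u>Lemma 6.2</u>: Let $y>0$ and $\alpha\le0.1$.

(i) $|M|\le1$ on the ray, $F(y)=1/3+\mathcal J_y[M]$, and $|F^{(k)}(y)|\le C_ky^{-k}$ for $k\ge1$.

(ii) $-f'(y)\ge\eta f(y)$ and $f(y)\ge\eta F(y)$, where $\eta=y/[2\sigma(\sigma+y)]$.

(iii) $0.03\sigma\le d\le C\sigma$ and $c\le\sigma f(d)\le C$.

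(iv) If $\|A\|_F=1$ and $v\le C$, then $cv\le\alpha-F_{A,0}[d(A,v)]\le Cv$.

(v) Let $A_u=A+u\Omega$ be nonzero and positive semidefinite for $0\le u\le1$. Then $|\partial_u^2d(A_u,0)|\le C\|\Omega\|_F^2/\|A_u\|_F$. The first derivative at $u=0$ is linear in $\Omega$, is unchanged if $A$ is multiplied by a positive number, and is zero if $A\Omega=0$.

<u>Proof</u>: (i) Let $\pi/3\le\arg w\le\pi/2$ and $s=4a_k\operatorname{Re}w$. Then $|1-2a_kw|^2\ge1-s+s^2\ge e^{-s}$ and $\operatorname{Re}w^2\le0$. Hence $|M|\le1$ in this sector. Rotate the path in the inversion formula

$$F(y)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}[M(it)e^{-ity}]\frac{dt}t$$

to the ray. The arc at infinity contributes zero, and the arc at the origin contributes $-1/6$. Differentiation under the integral gives the last claim.

(ii) First let $v=0$. A positive weighted sum of independent $\chi^2_1$ variables is self-decomposable and therefore unimodal (Yamazato 1978). Its density $\varphi$ satisfies $s\varphi(s)=\sum a_k\varphi_k(s)$, where $\varphi_k$ is the density obtained by adding an independent $a_k\chi^2_2$ variable. Since $\varphi_k\le\sup\varphi$, the mode is at most the mean.

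Exponential tilting by $\eta$ replaces $a_k$ with $a_k/(1-2a_k\eta)$. The tilted mean of $Q_{A,0}$ is

$$\sum\frac{2a_k^2\eta}{1-2a_k\eta}\le\frac{2\sigma^2\eta}{1-2\sigma\eta}=y.$$

Hence $e^{\eta s}f(s)$ is nonincreasing on $[y,\infty)$, which gives both claims. For $v>0$, append $m$ eigenvalues equal to $(v/m)^{1/2}$ and let $m\to\infty$ in (i).

(iii) Take $\sigma=1$. Then $|M(it)|\le(1+4t^2)^{-1/4}$, so

$$E\max(Q_{A,v},0)=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}M(it)}{t^2}dt\ge\frac1\pi\int_0^\infty(1+u^2)^{-5/4}du>0.381.$$

By (ii), $F(y+s)\le F(y)e^{-s/2}(1+s)^{1/2}$. Jensen's inequality then gives $\int_y^\infty F\le2\sqrt3F(y)$. Therefore $F(0.03)\ge0.351/(2\sqrt3)>0.1$. Chebyshev's inequality bounds $d$ from above, and (i) and (ii) bound $f(d)$.

(iv) By (i), $\partial_vF=-f'$. Hence $\partial_vd(A,v)=-f'(d)/f(d)$, which lies in $[c,C]$ by (i)-(iii). To the right of $d(A,0)$, the density $f_{A,0}$ is at most $C$ and its hazard rate is at least $c$. The claim follows.

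(v) Let $R_u=(I-2wA_u)^{-1}$. On the ray, $\|R_u\|\le2$ and

(6.1) $\quad\partial_u\log M_{A_u,0}=2w^2\operatorname{tr}(R_uA_u\Omega),\qquad\partial_u^2\log M_{A_u,0}=2w^2\operatorname{tr}(R_u\Omega R_u\Omega).$

The function $d(\cdot,0)$ is homogeneous of degree one, so we may take $\|A_u\|_F=1$ at the point considered. By (i), $\partial_uF$ and $\partial_u\partial_yF$ are $O(\|\Omega\|_F)$ at the quantile, and $\partial_u^2F=O(\|\Omega\|_F^2)$. Implicit differentiation of $F(d)=\alpha$ and (iii) finish the proof. Q.E.D.

### 6.2 *The Critical Value*

In Sections 6.2 and 6.3, Assumptions 1-3 hold and $q\le n$. Rescale $\xi$ so that $\|\Sigma\|_F=1$ and $\operatorname{tr}\Sigma=\kappa$. Define

$$x_i=n^{-1/2}\xi_i,\qquad\epsilon=(\kappa/n)^{1/2}\in[n^{-1/2},n^{-1/4}],\qquad\rho=\kappa^{3/2}/n\in[\epsilon^2,\epsilon].$$

For an index set $A$, let $S_A=\sum_{i\in A}x_i$ and $D_A=\sum_{i\ne j\in A}x_i'x_j$. The subscript is omitted for the whole sample. Let $x$ and $\tilde x$ be further independent copies of $x_1$.

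Before rescaling, $\operatorname{tr}\Sigma^{-1}\le Kq$ and $q/K\le\operatorname{tr}\Sigma\le Kq$. Apply Markov's inequality to the eigenvalues of $\Sigma$ and $\Sigma^{-1}$, and apply Jensen's inequality to Assumption 3. After rescaling, this gives

(6.2) $\quad$ at least $q/4$ eigenvalues lie in $[c\kappa/q,4\kappa/q]$, all eigenvalues exceed $c/q^2$, and $E\exp(c\|x\|^2/\epsilon^2)\le2$.

In particular, $\|x\|=\tilde O(\epsilon)$. For a fixed vector $u$, Lemma 6.1 gives

(6.3) $\quad S_A'u=\tilde O[(|A|u'\Sigma u/n)^{1/2}+\epsilon\|u\|]=\tilde O[\tau(u)],$

where $\tau(u)=(u'\Sigma u)^{1/2}+\epsilon\|u\|+n^{-1/2}$. We have $\tau(x)=\tilde O(\epsilon)$, $E\tau(x)^2\le9/n$, $x'\tilde x=\tilde O(\epsilon^2)$, and $E(x'\tilde x)^2=n^{-2}$. Therefore, for $r=2,3,4$,

(6.4) $\quad E\tau(x)^r=\tilde O(\epsilon^{r-2}/n),\qquad E|x'\tilde x|^r=\tilde O(\epsilon^{2r-4}/n^2).$

These facts remain true if any of the vectors are replaced by independent $N(0,\Sigma/n)$ vectors.

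<u>Lemma 6.3</u>: Let $d=d(\Sigma,\Delta)$. There is a non-random symmetric matrix $H$ with $-C\Sigma\le H\le C\Sigma$ such that, outside a negligible event,

$$|T_n-\hat c-(V-d)|\le L^C\rho,$$

where $V=D-\sum_ih(x_i)$ and $h(u)=u'Hu-\operatorname{tr}(H\Sigma)/n$.

<u>Proof</u>: Let $v_i=x_ix_i'-\Sigma/n$, $\omega_0=\sum v_i$, and $\omega=\hat\Sigma-\Sigma=\omega_0-SS'/n$. Lemma 6.1 gives $\|S\|^2/n=\tilde O(\epsilon^2)$.

Regard the $v_i$ as vectors. They satisfy $\|v_i\|_F=\tilde O(\epsilon^2)$, and their summed covariance matrix has squared Frobenius norm at most $n^2E(x'\tilde x)^4=\tilde O(\epsilon^4)$. Apply Lemma 6.1 to the diagonal and off-diagonal terms of $\|\omega_0\|_F^2$. Since $n^{1/2}\epsilon^2\le1$ and $\Delta\le C\kappa^2/n$, this gives

$$\|\omega\|_F^2=\Delta+\tilde O(\epsilon^2),\qquad\|\omega\|_F=\tilde O(\kappa/n^{1/2}).$$

For fixed vectors and independent fair signs $s_i$, Rudelson's (1999) inequality (see also Oliveira 2010) bounds the $L^p$ norm of $\|\sum s_ix_ix_i'\|$ by

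$$C(p+L)^{1/2}\max\|x_i\|\,\Big\|\sum x_ix_i'\Big\|^{1/2}.$$

Symmetrization therefore gives $\|\omega\|=\tilde O(\epsilon)$.

Apply (6.1) with $A=\Sigma$ and $\Omega=\omega$. Because $R_u-I=2wA_uR_u$,

$$|\operatorname{tr}(R_u\omega R_u\omega)-\|\omega\|_F^2|\le C|w|\,\|A_u\|_F\|\omega\|\,\|\omega\|_F=\tilde O(|w|\rho).$$

Taylor's theorem yields

$$\log M_{\hat\Sigma,0}=\log M_{\Sigma,\Delta}+\Lambda+\tilde O[(|w|^2+|w|^3)\rho],\qquad\Lambda=2w^2\operatorname{tr}(R_0\Sigma\omega_0).$$

By Lemma 6.1 and (6.4), $\Lambda=\tilde O(|w|^2\epsilon)$. If $a$ and $b$ have nonpositive real parts, then $|e^a-e^b(1+a-b)|\le|a-b|^2/2$. Lemma 6.2(i) and Minkowski's inequality now give

(6.5) $\quad\sup_{y\ge0.01}\left|F_{\hat\Sigma,0}(y)-F_{\Sigma,\Delta}(y)-\mathcal J_y[M_{\Sigma,\Delta}\Lambda]\right|=\tilde O(\rho).$

Similarly, the suprema of $|\mathcal J_y[M_{\Sigma,\Delta}\Lambda]|$ and of its derivative in $y$ are $\tilde O(\epsilon)$.

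Let $\hat d=d(\hat\Sigma,0)$. The following statements hold outside a negligible event. We have $\|\hat\Sigma\|_F\ge\operatorname{tr}(\Sigma\hat\Sigma)\ge1-L^C\epsilon$, so $\hat d\ge0.02$. Set $y=\hat d$ in (6.5). Since $f_{\Sigma,\Delta}\ge c$ near $d$, it follows that $|\hat d-d|\le L^C\epsilon$. Expanding about $d$ then gives

$$\hat d-d=\mathcal J_d[M_{\Sigma,\Delta}\Lambda]/f_{\Sigma,\Delta}(d)+O(L^C\rho).$$

The leading term is $\sum h(x_i)$ with $H=\mathcal J_d[2w^2M_{\Sigma,\Delta}R_0\Sigma]/f_{\Sigma,\Delta}(d)$. This matrix has the eigenvectors of $\Sigma$, and its eigenvalues are at most $C\lambda_k$ in absolute value. Finally, $T_n-\hat c=D+\|S\|^2/n-\hat d$. Q.E.D.

The function $h$ is even, $Eh(x)=0$, and $|h|\le C\tau^2$. Therefore $\sum h(x_i)=\tilde O(\epsilon)$.

### 6.3 *The Distribution of $V$*

Let $V^G$ be $V$ computed from $N(0,\Sigma/n)$ vectors with the same $h$. The next three lemmas treat low, intermediate, and high frequencies. Lemmas 6.5 and 6.6 apply to $V^G$ as well as to $V$.

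<u>Lemma 6.4</u>: $|Ee^{itV}-Ee^{itV^G}|\le L^C\bar t^{\,6}\epsilon^2$, where $\bar t=1+|t|$.

<u>Proof</u>: Use Lindeberg's method of replacing one vector at a time by a normal vector. Let $u$ be the vector in the current position, and let $S_0$ and $V_0$ be formed from the other vectors. Put $s=2S_0'u$ and $h=h(u)$, so that the statistic is $V_0+s-h$. We have

$$e^{it(s-h)}=[1+it(s-h)-t^2s^2/2]+P+O[\bar t^{\,4}(s^4+h^2)],\qquad P=t^2sh-it^3s^3/6.$$

The bracketed term is a quadratic polynomial in $u$, so replacement does not change its conditional mean. The remainder has mean $\tilde O(\bar t^{\,4}\epsilon^2/n)$ by (6.3) and (6.4). It remains to show that $E(e^{itV_0}P)=\tilde O(\bar t^{\,6}\epsilon^2/n)$.

This mean is zero if the other $n-1$ vectors are all normal, because reversing their signs preserves $V_0$ and changes the sign of $P$. Replace those vectors one at a time. Let $v$ be the one being replaced, and put

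$$S_1=S_0-v,\qquad a=|S_1'u|+\tau(u),\qquad b=|S_1'v|+\tau(v).$$

Then $P$ is a cubic polynomial in $v'u$, and the coefficient of $(v'u)^j$ is $O(\bar t^{\,3}a^{3-j})$. Also, $\exp\{it[2S_1'v-h(v)]\}$ is within $O(\bar t^{\,3}b^{3-j})$ of a polynomial in $v$ of degree at most $2-j$, taken to be zero when $j=3$. Terms of degree at most two in $v$ again cancel. Each replacement therefore changes the mean by at most

$$C\bar t^{\,6}\sum_{j=0}^3E[(ab)^{3-j}|v'u|^j]\le C\bar t^{\,6}E(a^3b^3+|v'u|^3).$$

Conditioning on $(u,v)$ and using (6.3) and (6.4) shows that this is $\tilde O(\bar t^{\,6}\epsilon^2/n^2)$. Summing over the replacements proves the lemma. Q.E.D.

The characteristic function of $V$ can decay as slowly as $|t|^{-1/2}$. The next lemma removes this slow decay by restricting attention to positive values of $V$. Its expansion within a small block of observations follows Bickel, Götze, and van Zwet (1986).

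<u>Lemma 6.5</u>: There are constants $C_0\ge4$, $C_1$, $c_1$ and an event $\mathcal E$ with the following properties. The event $\{0.005\le V\le d+1\}\setminus\mathcal E$ is negligible. Moreover, $E[e^{itV}I(\mathcal E)]$ is negligible, uniformly over $|t|\ge t_0=L^{C_0}$ such that either

(a) $|t|\le1/(\epsilon L^{C_1})$, or

(b) $\kappa\le L^{2C_1+2}$ and $|t|\le c_1\kappa^{-1}(n/\log L)^{1/2}$.

<u>Proof</u>: *Step 1: The event.* Let $\delta$ be a negative power of $L$. Let $\Pi$ project on the eigenvectors of $\Sigma$ with eigenvalues at most $\delta$, and let $\beta=\|\Pi\Sigma\|_F$. By Lemma 6.1 and (6.4),

$$V\le\|(I-\Pi)S\|^2+\sum_{i\ne j}x_i'\Pi x_j-\sum h(x_i)\le S'\Sigma S/\delta+\tilde O(\beta+\epsilon)$$

and

$$S'\Sigma S\ge S'\Pi\Sigma S=\beta^2+\tilde O(\delta+\epsilon).$$

The implied constants do not depend on $\delta$. Outside a negligible event, $S'\Sigma S\le\delta^2$ therefore implies $V\le L^C\delta^{1/2}$. Fix $\delta$ so that this bound is below 0.005. Also, $\|S\|^2=V+\sum h(x_i)+\sum\|x_i\|^2$. Outside a negligible event, this is at most $C\kappa$ when $V\le d+1$.

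Let $A_0$ contain $\lfloor nt_0^{-3/2}\rfloor$ indices, and let $B_0$ be its complement. Take $C_0$ large. Then, for each fixed $A\subset A_0$, Lemma 6.1 gives $\|\Sigma^{1/2}S_A\|\le\delta/4$ and $\|S_A\|^2\le\kappa$ outside a negligible event. Hence

$$\mathcal E=\{\|\Sigma^{1/2}S_{B_0}\|\ge\delta/2,\ \|S_{B_0}\|^2\le C\kappa\}$$

has the first property.

*Step 2: One observation.* In both cases $|t|\le1/\epsilon\le n^{1/2}$. Choose $A\subset A_0$ with $m=\lfloor n|t|^{-3/2}\rfloor$ elements, and let $B$ be its complement. Let $E_B$ denote expectation conditional on $\{x_i:i\in B\}$. Put $W_i=2S_B'x_i-h(x_i)$ for $i\in A$. Conditionally, $V$ is a constant plus $\sum_AW_i+D_A$.

Remove from $\mathcal E$ a negligible event determined by the observations in $B$. On what remains, $\|\Sigma^{1/2}S_B\|\ge\delta/4$ and $\|S_B\|^2\le C\kappa$. Then

$$E_BW_i^2\ge2S_B'\Sigma S_B/n-Eh(x)^2\ge\delta^2/(16n).$$

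We claim that, after removal of another such event,

(6.6) $\quad E_B[W_i^2I(|tW_i|>1)]\le\delta^2/(100n).$

In case (a), $tW_i=\tilde O(L^{-C_1})$. The left-hand side of (6.6) has negligible mean if $C_1$ is large, and Markov's inequality gives the claim.

In case (b), put $r=\|x_i\|/\epsilon$. The bound on $\|S_B\|$ gives

$$|W_i|\le C\kappa n^{-1/2}(1+r+r^2n^{-1/2}).$$

Thus $|tW_i|>1$ implies $r^2\ge c(\log L)/c_1^2$. By (6.2), the left-hand side of (6.6) is at most $C\kappa^2n^{-1}L^{-c/c_1^2}$. This proves (6.6) if $c_1$ is small.

Lemma 6.1(ii) now gives, for large $C_0$,

(6.7) $\quad|E_Be^{itW_i}|^{m/2}\le\exp(-c|t|^{1/2}\delta^2)\le\exp(-L^4).$

*Step 3: The block.* Let $k=\lceil L^2\rceil$, and replace $e^{itD_A}$ by its Taylor polynomial of degree $k-1$. By Lemma 6.1, $tD_A=\tilde O(t_0^{-1/2}+\epsilon)$. The error is therefore at most $E|tD_A|^k\le e^{-k}$ if $C_0$ is large.

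Each power $D_A^r$ with $r<k$ is a sum of at most $n^{2k}$ products. Each product has absolute mean at most one and involves at most $2k\le m/2$ observations. The other observations in $A$ contribute a factor bounded by (6.7). The polynomial thus contributes at most $kn^{3k}\exp(-L^4)$, which is negligible. Q.E.D.

The next proof uses Götze's (1979) symmetrization. In part (i), we force the two copies to nearly agree in the leading principal components. This eliminates any lattice structure in those components and preserves the smoothing from the others.

<u>Lemma 6.6</u>: There are constants $C_2,C_3,C_4$ such that the following hold for $|t|\le t_2=1/(\epsilon^2L^{C_2})$.

(i) If $q\ge L^{C_3}$ and $|t|\ge C_4(Lq)^{1/2}/\kappa$, then $|Ee^{itV}|\le Cn^{-2}$.

(ii) If $q<L^{C_3}$ and $|t|\ge1/(2\epsilon L^{C_1})$, then $|Ee^{itV}|\le2(L^C|t|/n)^{q/2}+Cn^{-2}$.

<u>Proof</u>: Take disjoint index sets $A$ and $B$ with $|A|=\lfloor n/2\rfloor$ and $|B|=m\le n/2$. Partition the range of $S_B$ into finitely many cells. Draw a second copy of the observations in $B$, conditionally independent of the first given the cell of $S_B$. Let $S_B^*$ be its sum, and put $\tilde S=S_B-S_B^*$. Condition on the cell and the observations outside $B$, apply the Cauchy-Schwarz inequality, and integrate over the observations in $A$. The result is

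(6.8) $\quad|Ee^{itV}|^2\le E\,\big|E_x\exp(2it\tilde S'x)\big|^{\lfloor n/2\rfloor}.$

Suppose that, off a negligible event determined by the two copies, $t\tilde S'x$ is $\tilde O$ of a sufficiently large negative power of $L$. Then $E_x[(2t\tilde S'x)^2I(|2t\tilde S'x|>1)]\le n^{-2}$ outside a negligible event. Lemma 6.1(ii) and (6.8) give

(6.9) $\quad|Ee^{itV}|^2\le P(t^2\tilde S'\Sigma\tilde S<16L)+Cn^{-4}.$

(i) Take $m=\lfloor n\min\{1/2,L^2/(t\epsilon)^2\}\rfloor$. Then $m\ge L^{2C_2}$. Let $\vartheta$ be a negative power of $L$. At most $\vartheta^{-2}$ eigenvalues exceed $\vartheta$. In the corresponding coordinates, divide the cube with sides $[-n,n]$ into cells of side $n^{-3}$. Make its complement one further cell, which has negligible probability. There are $\mathcal N\le\exp(5L\vartheta^{-2})$ cells.

Except in that last cell, the leading coordinates of $\tilde S$ are at most $n^{-3}$ in absolute value. Apply (6.3) separately to the remaining coordinates of $S_B$ and $S_B^*$. This gives

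$$t\tilde S'x=\tilde O[|t|(m\vartheta/n)^{1/2}\epsilon+|t|\epsilon^2]=\tilde O(L\vartheta^{1/2}+L^{-C_2}).$$

Fix $\vartheta$ small and take $C_2$ large, so that (6.9) applies.

Let $\Pi$ project on the eigenvectors with eigenvalues in $[c\kappa/q,4\kappa/q]$. If the two copies were independent, Lemma 6.1 would give

$$\|\Pi\tilde S\|^2=2(m/n)\operatorname{tr}(\Pi\Sigma)+\tilde O[m\epsilon^2(m^{-1/2}+q^{-1/2})].$$

By (6.2), the leading term is at least a constant multiple of $m\epsilon^2$. Let $\mathcal F=\{\|\Pi\tilde S\|^2<cm\epsilon^2\}$ for a small $c$. For large $C_2$ and $C_3$, Markov's inequality with $p=L^2\vartheta^{-2}$ gives $P_{\rm ind}(\mathcal F)\le\exp(-L^2\vartheta^{-2})$ under independence.

Let $p_j$ be the probability of cell $j$. Let $r_j\le p_j^2$ be the probability under independence that $\mathcal F$ occurs and both copies lie in that cell. Under our coupling,

$$P(\mathcal F)=\sum_{j:p_j>0}r_j/p_j\le\sum_jr_j^{1/2}\le[\mathcal NP_{\rm ind}(\mathcal F)]^{1/2},$$

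which is negligible. Outside $\mathcal F$,

$$t^2\tilde S'\Sigma\tilde S\ge c\,t^2\frac mn\frac{\kappa^2}q\ge c\min(C_4^2L,\ L^2\kappa n/q)\ge16L$$

if $C_4$ is large. Part (i) follows from (6.9).

(ii) Here $\kappa\le L^C$, and all eigenvalues exceed $L^{-C}$. Use a single cell and $m=\lfloor n/(t\epsilon L^{C'})^2\rfloor$, with $C'>C_1$ large and $C_2>C'$. By (6.3), inequality (6.9) applies. Its event implies $\|\tilde S\|\le r=L^C\epsilon$, where the exponent may be taken as large as we wish. For $\gamma\sim N(0,I)$,

$$P(\|\tilde S\|\le r)\le2E\exp[-\|\tilde S\|^2/(2r^2)]=2E_\gamma\big|E_xe^{i\gamma'x/r}\big|^{2m}.$$

We have $\gamma'x/r=\tilde O(\epsilon/r)$ and $P(\gamma'\Sigma\gamma<n^{-9})=O(n^{-4})$. Thus Lemma 6.1(ii) applies except on a set of $\gamma$ with probability $O(n^{-4})$. The last display is at most

$$2E\exp[-m\gamma'\Sigma\gamma/(3nr^2)]+Cn^{-4}\le2(L^C/m)^{q/2}+Cn^{-4}.$$

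Finally, $m\ge(n/t)^2/L^C$. Q.E.D.

<u>Proof of Theorem 3.1</u>: Part (i) follows from Lemma 6.2(iv), because $\kappa^2\le E\|\xi\|^4\le C\kappa^2$.

For the other parts, choose frequencies $t_1$ and $t_*$ as follows.

- For (ii), take $t_1=t_*=1/(2\epsilon L^{C_1})$.
- For (iii) with $q<L^{C_3}$, take the same $t_1$ and $t_*=n^{q/(q+2)}/L^C$ with $C$ large.
- For (iii) with $q\ge L^{C_3}$, take $t_1=\max[t_0,C_4(Lq)^{1/2}/\kappa]$ and $t_*=t_2$.

In each case Lemma 6.5 covers $t_0\le|t|\le2t_1$. In the third case, condition (a) holds if $\kappa\ge L^{2C_1+2}$. Otherwise condition (b) holds, because $q\le cn/(L\log L)$. This is the only place where that restriction on $q$ is used. Let $r_n$ be $\epsilon$ for part (ii) and $\rho+n^{-q/(q+2)}$ for part (iii). Then $1/t_*\le L^Cr_n$.

Let $k$ be an even real function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$, with $|k(u)|\le C\exp(-|u|^{1/2})$. A cutoff in a Gevrey class of order below two provides such a function. For $|y-d|\le0.01$, define

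$$\psi(v)=\int_{-\infty}^{t_*(v-y)/4}k^2\Big/\int k^2,\qquad\psi_s(v)=\int\psi(v-u/s)k(u)\,du.$$

The function $\psi$ takes values in $[0,1]$ and has frequencies in $[-t_*,t_*]$. It differs negligibly from $I(v>y)$ when $|v-y|\ge L^4/t_*$. Write

$$\psi=\psi_{t_0}+(\psi_{t_1}-\psi_{t_0})+(\psi-\psi_{t_1}).$$

Away from zero, the Fourier transform of each term is bounded by $C/|t|$.

For the first term, Lemma 6.4 gives $|E\psi_{t_0}(V)-E\psi_{t_0}(V^G)|\le L^C\epsilon^2$. On $|t|\le1/n$ we use instead the bound $C|t|$ on the difference of the characteristic functions.

The second term is bounded, and it is negligible when $|v-y|\ge0.005$. We may therefore insert $I(\mathcal E)$ in its expectation. Its frequencies satisfy $t_0\le|t|\le2t_1$, so its expectation is negligible by Lemma 6.5.

The third term is zero if $t_*\le t_1$. Otherwise its frequencies satisfy $t_1\le|t|\le t_*$, and its expectation is $O(L^Cr_n)$ by Lemma 6.6.

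The last two bounds also hold for $V^G$. Therefore,

(6.10) $\quad|E\psi(V)-E\psi(V^G)|\le L^Cr_n.$

In a normal sample, $S$ and $\hat\Sigma$ are independent, and

$$V^G=(\|S\|^2-\kappa)-\operatorname{tr}[(I+H)(\hat\Sigma-E\hat\Sigma)]-n^{-1}\{S'(I+H)S-\operatorname{tr}[(I+H)\Sigma]\}.$$

The first term is distributed as $Q$. The second is independent of the first, has mean zero, and is $\tilde O(n^{-1/2})$. The third is $\tilde O(1/n)$. A second-order expansion using Lemma 6.2(i) gives $P(V^G>y)=F_{\Sigma,0}(y)+O(L^C/n)$ for $y\ge0.01$.

Bound the indicator function above and below, up to negligible errors, by shifting $\psi$ by $L^4/t_*$. Then (6.10) gives $P(V>y)=F_{\Sigma,0}(y)+O(L^Cr_n)$ for $|y-d|\le0.005$. By Lemma 6.3, $RP=F_{\Sigma,0}(d)+O(L^Cr_n)$, and $F_{\Sigma,0}(d)=RP^*$. Q.E.D.

### 6.4 *The Examples and the Worst Case*

<u>Proof of Theorem 3.2</u>: We no longer rescale $\xi$. The test is invariant to rotations, so we may take $\xi=(q^{1/2}UB,\varsigma\Gamma')'$, where $\Gamma\sim N(0,I_{q-1})$ is independent of $(U,B)$.

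Part (i): Let $N=\sum B_i$, $J=\sum U_iB_i$, and $\nu=np$. Let $\hat\Sigma_2$ be the sample covariance matrix of the $\Gamma_i$, and define

$$a=\hat\Sigma_{11}=q(N/n-J^2/n^2),\qquad R=n\|\bar\Gamma\|^2-\operatorname{tr}\hat\Sigma_2.$$

The variable $R$ is independent of $(J,N)$. It is distributed as $\chi^2_{q-1}-n^{-1}\chi^2_{(q-1)(n-1)}$ with independent terms.

Let $n/L\le q\le n$. Outside a negligible event, $\|\hat\Sigma_2\|\le9$, $a\ge q/2$, $|N-\nu|\le Ln^{1/4}$, and $|R|\le Lq^{1/2}$. The largest eigenvalue of $\hat\Sigma$ then lies in $[a,a+9]$, and the others are at most 9 by interlacing. Apply Lemma 6.2(v) with $A$ equal to the leading spectral component of $\hat\Sigma$. This gives $d(\hat\Sigma,0)\le(z^2-1)a+C$. The test therefore rejects if

$$J^2>z^2N+n(C-R)/q.$$

By concavity of the square root and the bounds on $N$ and $R$, it suffices that

(6.11) $\quad|J|>\bar y:=z\nu^{1/2}+L^2n^{-1/4}-bR,\qquad b=n^{1/2}/(2zq).$

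Let $s(y)=y-\lfloor y\rfloor-1/2$. The continuity-corrected normal approximation to the symmetric binomial distribution has uniform error $O(1/N)$ (Uspensky 1937, Chapter VII). Thus, for $y\ge0$ and $N\ge1$,

$$P(|J|>y\mid N)=2-2\Phi\left(\frac{y-2s[(y+N)/2]}{N^{1/2}}\right)+O(1/N).$$

Replacing $N^{1/2}$ by $\nu^{1/2}$ in the denominator changes the mean by $O(n^{-3/4})$. Moreover, $E(-1)^N=(1-2p)^n$ is negligible, and $s(y/2)+s[(y+1)/2]=s(y)$. A Taylor expansion gives

$$P(|J|>y)=\alpha+\frac{2\phi(z)}{\nu^{1/2}}\left[s(y)-(y-z\nu^{1/2})\right]+O\left[n^{-3/4}+\frac{(y-z\nu^{1/2})^2}n\right].$$

This also holds, trivially, for $y<0$. Substitute $\bar y$, and use $0\le ER\le1$ and $b^2ER^2\le CL$. The result is

(6.12) $\quad RP\ge\alpha+2\phi(z)\nu^{-1/2}\mu(z\nu^{1/2}+L^2n^{-1/4})-CL^2n^{-3/4},$

where $\mu(v)=Es(v-bR)$.

The function $\mu$ does not depend on $p$. It is continuous, has period one, and has mean zero. Integrating it against $1+\cos(2\pi v+v_0)$ for a suitable $v_0$ shows that its maximum is at least the modulus of its first Fourier coefficient. With $u=2\pi b$, that modulus is

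$$\frac{|Ee^{iuR}|}{2\pi}=\frac{(1+4u^2)^{-(q-1)/4}(1+4u^2/n^2)^{-(q-1)(n-1)/4}}{2\pi}\ge\frac{e^{-qu^2}}{2\pi},$$

where we used $q\le n$. Also, $qu^2=\pi^2n/(z^2q)$. As $p$ ranges over its interval, $z\nu^{1/2}$ covers an interval of length greater than one. Choose $p$ so that $\mu$ attains its maximum in (6.12). This proves (3.3).

If $q=1$, then $\hat c=z^2a$, and (6.11) and (6.12) hold with $R=0$ and $\mu=s$. Choose $p$ so that $s(\bar y)=1/4$.

Part (ii): Now $\xi$ is normal with $\Sigma=\operatorname{diag}(q,\varsigma^2I)$, where $\varsigma\le1$. Let $c_0=\operatorname{tr}\Sigma+d(\Sigma,0)\in[q,Cq]$, $\hat a=\hat\Sigma_{11}/q$, and $\Omega=\hat\Sigma-\hat a\Sigma$. Then $E\hat a=1-1/n$, $E\Omega=0$, and $\Omega_{11}=0$. Normal moment calculations give $E\hat a^{-2}\le C$ and $(E\|\Omega\|_F^4)^{1/2}\le C\varsigma^2q^2/n$, with constants that do not depend on $\varsigma$.

Apply Lemma 6.2(v) on the segment from $\hat a\Sigma$ to $\hat\Sigma$, where the Frobenius norm is at least $q\hat a$. The linear term is a non-random linear function of $\Omega$ and has mean zero. Hence

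$$E\hat c\le(1-1/n)c_0+C\varsigma^2q/n\le c_0-q/(2n)$$

if $\varsigma$ is small.

By independence of $T_n$ and $\hat\Sigma$, $RP=EF_{\Sigma,0}(\hat c-\operatorname{tr}\Sigma)$. The function $F_{\Sigma,0}$ is convex on $(0,\infty)$ by Lemma 6.2(ii). Since $z^2>2.7$, we have $\hat c\ge z^2q\hat a>2q\ge\operatorname{tr}\Sigma$ outside a negligible event. Bounding $F_{\Sigma,0}$ below by its tangent at $d(\Sigma,0)$ gives

$$RP\ge\alpha+f_{\Sigma,0}[d(\Sigma,0)](c_0-E\hat c)-Cn^{-2}.$$

The density is at least $c/q$ by Lemma 6.2(iii). Therefore $RP\ge\alpha+c/n$. Q.E.D.

<u>Proof of Theorem 3.3</u>: Whenever (3.1) applies, Theorem 3.1 gives

$$RP-\alpha\le\frac{L^C\kappa^{3/2}-c(\kappa^2-1)}n+L^Cn^{-q/(q+2)}\le L^{C'}n^{-q/(q+2)},$$

where the last step maximizes over $\kappa$. This proves (iii), because $n^{2/(q+2)}\le e^2$ for $q\ge L$.

If (3.1) does not apply, then $\kappa<L^C$ and $q>cn/(L\log L)$. In that case, and also when $q=1$, Theorem 3.1(i)-(ii) gives $|RP-\alpha|\le L^Cn^{-1/2}$. This proves the upper bound in (ii).

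For the lower bound in (ii), Theorem 3.2(ii) gives $c/n$. If $n/q\le c'L$ for a small constant $c'$, the exponential term in (3.3) is at least twice the remainder. If $n/q>c'L$, then $n^{-1/2}e^{-Cn/q}\le1/n$ for large $C$.

Finally, let $q$ exceed a large power of $L$. Since $\kappa\le q^{1/2}$, the right-hand side of (3.1) is $o(q/n)$. When (3.1) does not apply, $L^Cn^{-1/2}=o(q/n)$. The upper bound in (i) now follows from Theorem 3.1(i). For the lower bound, let $Z\sim N(0,I)$ and let $U$ be an independent fair sign. Then $\kappa^2=q$, and $\alpha-RP\ge c(q-1)/n-o(q/n)$. Q.E.D.
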